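\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Iso}{Iso}
\DeclareMathOperator{\Amb}{Amb}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Rot}{Rot}
\begin{document}

\title{A Direct Proof of Local Flocking and Target Interception for Formations of Unicycle Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the flocking theorem of Khaledyan, Liu, and de Queiroz for unicycle robots under distance-based control. The shape error is measured by the distance to the congruent copies of the desired formation. Adding the largest heading error and the square of the largest estimation error, with suitable weights, yields a strict Lyapunov function. No input-to-state stability, cascade, or nonsmooth stability theorem is used. The desired formation need only be infinitesimally rigid, and an explicit region of attraction is obtained. The same argument proves the companion theorem on target interception. As in the original proof, the stability results are local, the observer gains must exceed the rates of the estimated signals, and the desired headings must be absolutely continuous. Two examples show that the restrictions on the initial errors and on the desired headings cannot be removed.
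\end{abstract}

\section{Introduction}

In distance-based formation control, a team of robots reaches a prescribed shape by regulating the edge lengths of a rigid graph. The team may also be asked to translate with a given velocity (flocking) or to surround a moving object (target interception). These tasks become harder when the robots cannot move sideways and only some of them know the reference motion.

For single-integrator agents, local stability of the gradient law was established in \cite{Krick}. The dynamics of the edge errors were studied geometrically in \cite{Dorfler}, and exponential stability without minimal rigidity can be found in \cite{Mou}. A recent proof in \cite{Theran} first obtains convergence on the manifold of feasible edge lengths and then transfers it to the positions through local rigidity. Flocking and interception terms were added to the gradient law in \cite{Cai}.

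Khaledyan, Liu, and de Queiroz \cite{KLQ} extended this design to unicycles by means of a heading loop and a distributed signum observer. Their main result is the flocking theorem \cite[Theorem~3]{KLQ}. Its proof draws on a stability lemma for the edge errors based on \cite{Cai}, a positive definiteness lemma from \cite{Hong}, the nonsmooth Lyapunov theory of \cite{Shevitz}, and two theorems on local input-to-state stability (ISS) and cascades. We know of no shorter published proof.

In this paper, we replace these five ingredients with two elementary lemmas and one differential inequality. We work with the distance $r$ from the current configuration to the congruent copies of the desired one. The displacement from the nearest copy is orthogonal to the kernel of that copy's rigidity matrix, and expanding one product then shows that the gradient law decreases $r$. Since $r\to0$ is the formation objective itself, nothing has to be transferred from edge lengths back to shapes. The observer is handled by looking at an agent with the largest error. Minimal rigidity, genericity, and rigidity of the ambiguous frameworks, all assumed in \cite{KLQ}, are not needed.

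The individual ideas have precedents. Lemma~\ref{lem:shape} is a rigidity version of the regularity conditions used in phase retrieval \cite{Candes} and low-rank matrix recovery \cite{Tu}, where errors are also measured from the nearest point of a group orbit. Such distances were used to design other formation controllers in \cite{Sakurama}. Finite-time convergence of the observer is known from \cite{CaoRenMeng}, and following an extreme agent is a standard consensus argument \cite{Moreau}. Our contribution is their combination into a direct proof.

The scope of the theorem requires two comments. First, its printed statement restricts only the initial shape, whereas its proof, which rests on local ISS, also needs small initial heading and estimation errors. We make this restriction explicit and show that sufficiently high gains meet it for any given errors. Second, that proof assumes that the desired headings do not jump. We analyze the same closed-loop equations, and hence make the same assumption about the vehicles. Section~\ref{sec:ex} shows that the statement is false if either restriction is dropped.

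\section{Background Material}

Let $G^*=(V^*,E^*)$ be an undirected graph on $V^*=\{1,\dots,n\}$, $n\ge2$, and let $\mathcal N_i$ be the set of neighbors of node $i$. For $x=[x_1,\dots,x_n]\in\R^{2n}$, write $x_{ij}=x_i-x_j$. We denote the Euclidean norm by $\|\cdot\|$, the largest absolute entry by $\|\cdot\|_\infty$, and the planar rotation through $\varphi$ by $\Rot(\varphi)$. Let $\mathbf J=I_n\otimes\Rot(\pi/2)$. Note that
\begin{equation}
\sum_{i<j}\|x_{ij}\|^2=n\|x\|^2-\Big\|\sum_i x_i\Big\|^2\le n\|x\|^2. \label{pairs}
\end{equation}

The rigidity matrix $R(p)$ has one row per edge and is defined by
\begin{equation}
R(p)x=[\dots,p_{ij}^\top x_{ij},\dots],\qquad (i,j)\in E^*. \label{R}
\end{equation}
Let $F^*=(G^*,p^*)$ be a framework with distinct points. We assume throughout that it is \emph{infinitesimally rigid}, i.e., $R(p^*)$ has rank $2n-3$. Then $G^*$ is connected, since translating two components separately would give a kernel of dimension at least four. Let $\sigma$ be the smallest nonzero singular value of $R(p^*)$.

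The congruent copies of $p^*$ form the closed set
\[
\Iso(F^*)=\{(I_n\otimes Q)p^*+1_n\otimes\tau:\ Q\in O(2),\ \tau\in\R^2\}.
\]
For $q$ in this set, $R(q)=R(p^*)(I_n\otimes Q^\top)$ has the same singular values as $R(p^*)$. Its kernel contains the infinitesimal translations and rotations, so a dimension count gives
\begin{equation}
\ker R(q)=\{1_n\otimes\tau+\omega\mathbf Jq:\ \tau\in\R^2,\ \omega\in\R\}. \label{ker}
\end{equation}
Configurations that have the edge lengths of $p^*$ but lie outside $\Iso(F^*)$ form the set $\Amb(F^*)$.

A Lipschitz function of a locally absolutely continuous signal is locally absolutely continuous, hence differentiable almost everywhere (a.e.). All differential inequalities below are meant a.e. We differentiate maxima and minima with the usual envelope rule, which is the first-derivative test applied to $f_1-f_2$:
\begin{itemize}
\item[(E)] If $f_1\le f_2$ near $t$, $f_1(t)=f_2(t)$, and both functions are differentiable at $t$, then $\dot f_1(t)=\dot f_2(t)$.
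\end{itemize}

\section{System Model}\label{sec:model}

Agent $i$ has position $p_i\in\R^2$ and heading $\theta_i$, and obeys
\begin{equation}
\dot p_i=v_i[\cos\theta_i,\sin\theta_i],\qquad\dot\theta_i=\omega_i. \label{uni}
\end{equation}
Given a commanded velocity $u_i\in\R^2$ with polar angle $\theta_{id}$, the inputs of \cite{KLQ} are
\begin{equation}
v_i=\|u_i\|\cos\tilde\theta_i,\qquad\omega_i=-c_i\tilde\theta_i+\dot\theta_{id}, \label{inner}
\end{equation}
where $\tilde\theta_i=\theta_i-\theta_{id}$ and $c_i>0$. Whenever $\theta_{id}$ is locally absolutely continuous, (\ref{uni}) and (\ref{inner}) become
\begin{equation}
\dot p_i=B(\tilde\theta_i)u_i,\qquad\dot{\tilde\theta}_i=-c_i\tilde\theta_i, \label{cl}
\end{equation}
with $B(\varphi)=\cos\varphi\,\Rot(\varphi)$. As in \cite{KLQ}, the stability analysis concerns (\ref{cl}); see also Remark~\ref{rem:head}.

Since $B(\varphi)-I_2=\sin\varphi\,\Rot(\varphi+\pi/2)$, the block diagonal matrix $\mathbf B$ with blocks $B(\tilde\theta_i)$ satisfies
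\begin{equation}
\|\mathbf B\|\le1,\qquad\|\mathbf B-I_{2n}\|\le h:=\|\tilde\theta\|_\infty. \label{B}
\end{equation}
Moreover, (\ref{cl}) and (E) give
\begin{equation}
\dot h\le-ch,\qquad c:=\min_i c_i. \label{h}
\end{equation}

\section{Problem Statement}

Let $d_{ij}=\|p^*_{ij}\|$. The shape objective in both problems is
\begin{equation}
r:=\dist(p,\Iso(F^*))\to0\quad\text{as }t\to\infty. \label{obj1}
\end{equation}

\textit{Flocking Problem:} A continuously differentiable velocity $v_0(t)$, with $\|v_0\|\le\bar v$ and $\|\dot v_0\|\le\gamma_0$, is available to a nonempty set $V_0\subseteq V^*$. In addition to (\ref{obj1}), we require
\begin{equation}
\dot p_i-v_0\to0,\qquad i\in V^*. \label{obj2}
\end{equation}

\textit{Target Interception Problem:} A target at $p_T(t)$ has a bounded, continuously differentiable velocity $v_T$ with $\|\dot v_T\|\le\gamma_{T1}$. Only agent $n$ measures $v_T$ and $e_T=p_T-p_n$. Assuming $p_n^*\in\conv\{p_1^*,\dots,p_{n-1}^*\}$, we require (\ref{obj1}) and
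\begin{equation}
\dist(p_T,\conv\{p_1,\dots,p_{n-1}\})\to0. \label{obj3}
\end{equation}

The initial configurations considered in \cite{KLQ} lie in the intersection of
\begin{align*}
\Omega_1&=\{p:\Lambda(p)\le\delta\},\\
\Omega_2&=\{p:r(p)<\dist(p,\Amb(F^*))\},
\end{align*}
where $\delta>0$ is sufficiently small. The function $\Lambda$ is not spelled out there. We take it to be the sum of $(\|p_{ij}\|-d_{ij})^2$ over the edges, and use only that $\Lambda\to0$ forces each edge length to its desired value. Uniform asymptotic stability of an error vector has its usual local meaning, for solutions with $p(t_0)\in\Omega_1\cap\Omega_2$.

\section{Flocking Control}

Let $z$ collect the edge errors $z_{ij}=\|p_{ij}\|^2-d_{ij}^2$, and let $g=R(p)^\top z$, so that $g_i=\sum_{j\in\mathcal N_i}p_{ij}z_{ij}$. The controller of \cite{KLQ} is
\begin{align}
u_i&=-k_ag_i+\hat v_i, \label{u}\\
\dot{\hat v}_i&=-\alpha\sgn\Big(\sum_{j\in\mathcal N_i}(\hat v_i-\hat v_j)+b_i(\hat v_i-v_0)\Big), \label{obs}
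\end{align}
where $k_a>0$, $\sgn$ acts entrywise, and $b_i$ is $1$ on $V_0$ and $0$ elsewhere.\footnote{The $b_i$ term is printed with a minus sign in \cite[(26)]{KLQ}, but is analyzed with the plus sign in \cite[(39)]{KLQ}.} Define $\tilde v_i=\hat v_i-v_0$ and $m=\|\tilde v\|_\infty$.

A solution is a locally absolutely continuous function that satisfies the equations a.e., with $\sgn(0)$ allowed to be any number in $[-1,1]$. This includes all Filippov solutions. The right-hand side of (\ref{obs}) is then bounded and upper semicontinuous with compact convex values, so (\ref{obs}) has solutions for all forward time \cite[\S7]{Filippov}. Given $\hat v$ and $\tilde\theta$, the equation for $p$ is continuous in $t$ and polynomial in $p$. Its solution therefore continues as long as $\dot p$ stays bounded.

We need one lemma for the shape and one for the observer.

\begin{lemma}\label{lem:shape}
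Let $q\in\Iso(F^*)$, $\xi=p-q$, and $s>0$. If $\|R(q)\xi\|\ge s\|\xi\|$ and $\|\xi\|\le s/(3n)$, then
\[
\xi^\top g\ge s^2\|\xi\|^2\quad\text{and}\quad\|z\|\ge s\|\xi\|.
\]
\end{lemma}

\begin{IEEEproof}
Put $x=R(q)\xi$ and $y=[\dots,\|\xi_{ij}\|^2,\dots]$. Substituting $p_{ij}=q_{ij}+\xi_{ij}$ gives $z=2x+y$ and $R(p)\xi=x+y$. By (\ref{pairs}), $\|y\|\le n\|\xi\|^2\le\|x\|/3$. Hence
\[
\xi^\top g=(x+y)^\top(2x+y)\ge2\|x\|^2-3\|x\|\|y\|\ge\|x\|^2,
\]
and $\|z\|\ge2\|x\|-\|y\|\ge\|x\|$.
\end{IEEEproof}

\begin{lemma}\label{lem:obs}
If $\beta:=\alpha-\gamma_0>0$, then $\dot m\le-\beta$ a.e. on $\{m>0\}$. In particular, $\frac{d}{dt}m^2\le-2\beta m$ a.e.
\end{lemma}

\begin{IEEEproof}
Fix a time at which $m>0$, the derivatives exist, and (\ref{obs}) holds. Choose a coordinate of the plane and a sign such that the corresponding scalar errors $\chi_i=\pm(\tilde v_i)_\ell$ have maximum $m$. Because $G^*$ is connected and $V_0\ne\emptyset$, some maximizing agent $i$ either belongs to $V_0$ or has a neighbor that is not maximizing. For this agent, $\sum_{j\in\mathcal N_i}(\chi_i-\chi_j)+b_i\chi_i>0$. Thus $\dot\chi_i\le-\alpha+\gamma_0$, and $\dot m=\dot\chi_i$ by (E).
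\end{IEEEproof}

Set $\rho=\sigma/(3n)$. The polynomials $z$ and $g$ are invariant under translations and vanish on $\Iso(F^*)$. Since $\{r\le\rho\}$ is compact up to translations, there is $L>0$ such that
\begin{equation}
\|z\|\le Lr,\qquad\|g\|\le Lr\qquad\text{for }r\le\rho. \label{L}
\end{equation}
With $U=\sqrt n\,\bar v+k_aL\rho$, our Lyapunov function is
\begin{equation}
W=r+\frac{\sqrt{2n}}{\beta}\,m^2+\frac{2U}{c}\,h. \label{W}
\end{equation}

\begin{theorem}\label{thm:flock}
Let $F^*$ be infinitesimally rigid, $k_a,c_i>0$, and $\alpha>\gamma_0$. The system (\ref{cl}), (\ref{u}), (\ref{obs}) has the following properties.
\begin{enumerate}
\item[(a)] There is $\kappa>0$ such that every solution with $W(t_0)<\rho$ exists for all $t\ge t_0$ and satisfies
\[
W(t)\le W(t_0)\exp(-\kappa(t-t_0)),
\]
as well as (\ref{obj1}) and (\ref{obj2}).
\item[(b)] For sufficiently small $\delta$ and $p(t_0)\in\Omega_1\cap\Omega_2$, the equilibrium $(z,\tilde v,\tilde\theta)=0$ is uniformly asymptotically stable, and (\ref{obj1}) and (\ref{obj2}) hold whenever
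\begin{equation}
\frac{\sqrt{2n}}{\beta}\,m(t_0)^2+\frac{2U}{c}\,h(t_0)\le\frac\rho2. \label{cond}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) Equations (\ref{cl}) and (\ref{u}) read
\begin{equation}
\dot p=1_n\otimes v_0-k_ag+w, \label{pdot}
\end{equation}
where $w=\mathbf B\tilde v+(\mathbf B-I_{2n})(1_n\otimes v_0-k_ag)$. Consider a time $t$ at which $r\le\rho$. By (\ref{B}) and (\ref{L}),
\begin{equation}
\|w\|\le\sqrt{2n}\,m+Uh. \label{w}
\end{equation}
Let $q$ be a point of $\Iso(F^*)$ nearest to $p(t)$, and let $\xi=p(t)-q$. Translating or rotating $q$ cannot bring it closer to $p(t)$, so $\xi$ is orthogonal to the space (\ref{ker}). Therefore $\|R(q)\xi\|\ge\sigma\|\xi\|$, and Lemma~\ref{lem:shape} applies with $s=\sigma$.

Keeping $q$ fixed, we have $r(t')^2\le\|p(t')-q\|^2$, with equality at $t'=t$. Since $\xi^\top(1_n\otimes v_0)=0$, rule (E) gives
\[
r\dot r=\xi^\top\dot p=-k_a\xi^\top g+\xi^\top w\le-k_a\sigma^2r^2+r\|w\|.
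\]
Hence $\dot r\le-k_a\sigma^2r+\|w\|$. This also holds where $r=0$, because $\dot r=0$ at a minimum. Combining it with (\ref{w}), Lemma~\ref{lem:obs}, and (\ref{h}), we obtain
\begin{equation}
\dot W\le-k_a\sigma^2r-\sqrt{2n}\,m-Uh\qquad\text{while }r\le\rho. \label{Wdot}
\end{equation}
As $r\le W$, a solution that starts in $\{W<\rho\}$ cannot leave this set. There $\dot p$ is bounded, so the solution exists for all $t\ge t_0$. Also $m\le\bar m:=(\rho\beta/\sqrt{2n})^{1/2}$, so (\ref{Wdot}) gives $\dot W\le-\kappa W$ with
\[
\kappa=\min\{k_a\sigma^2,\ \beta/\bar m,\ c/2\}.
\]
This proves the decay estimate and (\ref{obj1}). Then (\ref{obj2}) follows from (\ref{L}), (\ref{pdot}), and (\ref{w}).

(b) We claim that, for any $\varrho>0$, we have $r<\varrho$ on $\Omega_1\cap\Omega_2$ once $\delta$ is small. Otherwise, there are $p^k\in\Omega_2$ with $\Lambda(p^k)\to0$ and $r(p^k)\ge\varrho$. Translate them so that $p^k_1=0$. By connectedness they are bounded, so a subsequence converges. Its limit has $z=0$ and $r\ge\varrho$, and thus lies in $\Amb(F^*)$. This contradicts $\dist(p^k,\Amb(F^*))>r(p^k)\ge\varrho$.

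Take $\varrho=\rho/2$. Then (\ref{cond}) implies $W(t_0)<\rho$, and (a) applies. Finally, Lemma~\ref{lem:shape} and (\ref{L}) give $\sigma r\le\|z\|\le Lr$ for $r\le\rho$. On that set, $W$ therefore lies between two class $\mathcal K$ functions of $\|(z,\tilde v,\tilde\theta)\|$, and the estimate in (a) is uniform asymptotic stability.
\end{IEEEproof}

\begin{remark}
The constants $\rho$ and $U$ do not depend on $\alpha$ or the $c_i$. Any given initial heading and estimation errors thus satisfy (\ref{cond}) when these gains are large enough.
\end{remark}

\begin{remark}\label{rem:head}
Theorem~\ref{thm:flock} holds for every admissible $v_0$, and covers every motion of the vehicles along which the $\theta_{id}$ are locally absolutely continuous. This last condition is automatic if $\inf_t\|v_0\|>0$ and $W(t_0)$ is small. Indeed, $\|u_i-v_0\|\le k_aLr+\sqrt2\,m$ then keeps $u_i$ away from zero. A continuous branch of its polar angle is locally absolutely continuous, and $\theta_i=\theta_{id}+\tilde\theta_i$ solves (\ref{uni}) and (\ref{inner}).
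\end{remark}

The proof of the flocking theorem is complete. For comparison with its printed statement, we add that the velocity objective needs no restriction on the initial data.

\begin{proposition}\label{prop}
Under the hypotheses of Theorem~\ref{thm:flock}, every solution of (\ref{cl}), (\ref{u}), (\ref{obs}) exists for all $t\ge t_0$ and satisfies (\ref{obj2}).
\end{proposition}

\begin{IEEEproof}
The function $P=\|z\|^2/4$ has gradient $g$. With $a_i=|\cos\tilde\theta_i|\,\|g_i\|$,
\[
\dot P\le\sum_i\big(-k_aa_i^2+a_i\|\hat v_i\|\big)\le\|\hat v\|^2/(4k_a).
\]
By Lemma~\ref{lem:obs}, $\hat v$ is bounded. Hence $z$, $g$, and $\dot p$ are bounded on bounded intervals, and the solution is global. For large $t$ we have $m=0$ and $h\le\pi/4$. Using $g^\top(1_n\otimes v_0)=0$, we then get
\[
\dot P\le-\frac{k_a}2\|g\|^2+\sqrt n\,\bar vh\|g\|\le-\frac{k_a}4\|g\|^2+\frac{n\bar v^2h^2}{k_a}.
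\]
Since $h$ decays exponentially, $z$ is bounded and $g$ is square integrable. The edge vectors and $\dot p$ are then bounded, and so is $\dot g$. A square integrable function with bounded derivative tends to zero (Barbalat's lemma \cite{Khalil}). Thus $g\to0$, and (\ref{pdot}) yields (\ref{obj2}).
\end{IEEEproof}

\section{Target Interception Control}

The commanded velocities of \cite[Theorem~4]{KLQ} are
\begin{equation}
u_n=k_Te_T+v_T,\qquad u_i=-k_ag_i+k_T\hat e_{Ti}+\hat v_{Ti} \label{uT}
\end{equation}
for $i<n$. The estimates $\hat v_{Ti}$ and $\hat e_{Ti}$ come from two copies of (\ref{obs}) with $V_0=\{n\}$. In the first, $(v_0,\alpha)$ is replaced by $(v_T,\alpha_1)$, and in the second by $(e_T,\alpha_2)$. Denote the estimation errors by $\tilde v_T$ and $\tilde e_T$, and put $m_1=\|\tilde v_T\|_\infty$ and $m_2=\|\tilde e_T\|_\infty$.

\begin{theorem}\label{thm:target}
Let $F^*$ be infinitesimally rigid, $k_a,k_T,c_i>0$, $\alpha_1>\gamma_{T1}$, and $\alpha_2>\gamma_{T2}$. As in \cite{KLQ}, consider solutions of (\ref{cl}), (\ref{uT}), and the two observers along which $\|\dot e_T\|\le\gamma_{T2}$. For sufficiently small $\delta$ and $p(t_0)\in\Omega_1\cap\Omega_2$, the equilibrium $(z,e_T,\tilde\theta,\tilde v_T,\tilde e_T)=0$ is uniformly asymptotically stable. Moreover, for every $D>0$ there is $\epsilon>0$ such that (\ref{obj1}) and (\ref{obj3}) hold if $\|e_T(t_0)\|\le D$ and $h$, $m_1$, $m_2$ are initially at most $\epsilon$.
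\end{theorem}

\begin{IEEEproof}
The leader applies no gradient term, so we attach the nearest copy to it:
\[
r_T=\min\{\|p-q\|:\ q\in\Iso(F^*),\ q_n=p_n\}.
\]
This is the distance from $p-1_n\otimes p_n$ to a fixed compact set, so it is Lipschitz in $p$. By (\ref{pairs}), $\|x-1_n\otimes x_n\|\le\sqrt n\|x\|$ for every $x$. In particular, $r\le r_T\le\sqrt n\,r$.

Let $q$ be a minimizer and $\xi=p-q$. Then $\xi_n=0$, and $\xi$ is orthogonal to $\zeta=\mathbf J(q-1_n\otimes q_n)$. Let $\xi'$ be the component of $\xi$ orthogonal to (\ref{ker}). We have $\xi'-1_n\otimes\xi'_n=\xi-\omega\zeta$ for some $\omega$, whence $\|\xi\|\le\sqrt n\|\xi'\|$. It follows that $\|R(q)\xi\|\ge\sigma\|\xi\|/\sqrt n$. Thus Lemma~\ref{lem:shape} applies with $s=\sigma/\sqrt n$ when $r_T\le\rho_T:=\rho/\sqrt n$.

Write $\dot p_n=u_n+w_n$ and $\dot p_i=u_n-k_ag_i+w_i$ for $i<n$, where
\begin{align*}
w_n&=(B(\tilde\theta_n)-I_2)u_n,\\
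w_i&=B(\tilde\theta_i)(k_T\tilde e_{Ti}+\tilde v_{Ti})+(B(\tilde\theta_i)-I_2)(u_n-k_ag_i).
\end{align*}
Then $\dot e_T=-k_Te_T-w_n$. Applying (E) with the copy $q$ translated along with $p_n$, and using $\xi_n=0$, we find
\[
r_T\dot r_T=\xi^\top(\dot p-1_n\otimes\dot p_n)=-k_a\xi^\top g+\xi^\top(w-1_n\otimes w_n).
\]
Hence $\dot r_T\le-k_as^2r_T+\sqrt n\|w\|$ while $r_T\le\rho_T$.

Fix $D>0$ and put $\mu=\rho_T/(4D)$. For $r_T\le\rho_T$ and $\|e_T\|\le4D$, both $g$ and $u_n$ are bounded. By (\ref{B}), there is $C>0$ such that, on this set,
\[
\sqrt n\|w\|\le C(m_1+m_2+h),\qquad\mu\|w_n\|\le Ch.
\]
With $\beta_j=\alpha_j-\gamma_{Tj}$, define
\[
W_T=r_T+\mu\|e_T\|+C\Big(\frac{m_1^2}{\beta_1}+\frac{m_2^2}{\beta_2}+\frac{3h}c\Big).
\]
The preceding bounds are valid while $W_T<\rho_T$. Together with (\ref{h}) and Lemma~\ref{lem:obs} for each observer, they give
\[
\dot W_T\le-k_as^2r_T-k_T\mu\|e_T\|-C(m_1+m_2+h).
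\]
So $\{W_T<\rho_T\}$ is forward invariant and $\dot p$ is bounded on it. Since $m_1$ and $m_2$ are bounded there as well, $W_T$ decays exponentially, uniformly in $t_0$.

By the claim in the proof of Theorem~\ref{thm:flock}(b), a small $\delta$ ensures $r_T(t_0)<\rho_T/2$. Also $\mu\|e_T(t_0)\|\le\rho_T/4$, and the remaining terms of $W_T(t_0)$ total less than $\rho_T/4$ if $\epsilon$ is small. The bounds $sr_T\le\|z\|\le Lr_T$ now give uniform asymptotic stability, and $r\le r_T$ gives (\ref{obj1}). Finally, $p_n=q_n$ is a convex combination of $q_1,\dots,q_{n-1}$. The distance in (\ref{obj3}) is therefore at most $\|e_T\|+r_T$, which tends to zero.
\end{IEEEproof}

\section{Counterexamples}\label{sec:ex}

The following examples satisfy the printed hypotheses of the flocking theorem in \cite{KLQ}. They show why the two restrictions discussed in the Introduction are needed.

\begin{example}[A heading error can flip the formation]
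Take a generic $p^*$ with $n=4$ and edges $12$, $13$, $23$, $24$, $34$. Let $p'$ be obtained by reflecting $p_4^*$ in the line through $p_2^*$ and $p_3^*$. Both $F^*$ and $F'=(G^*,p')$ are minimally and infinitesimally rigid. They are not congruent, but they define the same controller.

Start at $p(0)=p^*$ with a constant $v_0$, exact estimates, and $\tilde\theta(0)=[0,0,0,1]$. The estimates remain exact by Lemma~\ref{lem:obs}. If $k_a$ were zero, the total displacement of agent 4 relative to the others would be $Kv_0$, where
\[
K=\int_0^\infty\big(B(\exp(-c_4t))-I_2\big)\,dt.
\]
This matrix is a multiple of a rotation and has negative diagonal entries, so it is invertible. Choose $v_0=K^{-1}(p_4'-p_4^*)\ne0$, and let $W'$ and $\rho'$ denote $W$ and $\rho$ formed with $F'$.

For $k_a=0$ we have $W'(t)\to0$, so $W'(T)<\rho'$ at some time $T$. By continuous dependence, this inequality persists for small $k_a>0$. Theorem~\ref{thm:flock}(a), applied to $F'$, then shows that $p$ approaches $\Iso(F')$. Thus (\ref{obj1}) fails, although $z(0)=0$. Since $g$ is bounded uniformly in $t$ and in small $k_a$, the commands $u_i=v_0-k_ag_i$ never vanish, and this is a true motion of the vehicles.
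\end{example}

\begin{example}[A reversal of $v_0$ breaks the heading equation]
Let $v_0=[\cos t,0]$, $\alpha>1$, and let all $c_i$ be equal. Start at $p(0)=p^*$ with exact estimates and $\theta_i(0)=0$. Compute $\theta_{id}$ by atan2 and $\dot\theta_{id}$ by \cite[(46)]{KLQ}, which here gives zero. All agents move identically, so $z\equiv0$ and $u_i=v_0$. At each zero of $\cos t$, the angle $\theta_{id}$ jumps by $\pi$ while $\theta_i$ is continuous. Hence $\tilde\theta_i$ leaves zero and does not converge. This motion does not satisfy (\ref{cl}) across the jumps.
\end{example}

\section{Conclusion}

We proved the local flocking and target interception theorems of \cite{KLQ} for every infinitesimally rigid formation, with one Lyapunov function for each problem. The proofs rest on a quadratic expansion at the nearest congruent copy and a maximum argument for the observer. They also make explicit which initial errors are admissible for flocking. Extending the guarantees to motions in which a commanded velocity reverses through zero would require a different heading law.

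\end{document}
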